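# Kinetic equation for the orthogonal–unitary crossover of critical almost diagonal random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N\times N$ Hermitian Gaussian matrices with $\langle H_{ii}^2\rangle\sim1$, $\langle|H_{ij}|^2\rangle=b^2/[2(i-j)^2]$ and $\langle H_{ij}^2\rangle=\eta\langle|H_{ij}|^2\rangle$. Their virial expansion is known to diverge logarithmically for $0<\eta\ll1$. We solve the crossover in the limit $b\to0$ with $b\ln N$ fixed. We prove that the distribution of the eigenvector phase rigidity obeys a Boltzmann equation, and that it determines the two-level correlation function on the energy scale $b/N$. For every $\eta<1$ the solution tends to the unitary fixed point, and the logarithm is replaced by a decaying power of $N$. When $\eta\to1$ after this limit, the crossover is a sharp front at $b\ln N\propto\ln[1/(1-\eta)]$. The coefficient is given by an explicit minimum over fractional moments.

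## I. Introduction

The level statistics of a random Hermitian matrix depends on whether its entries are real or complex. For Wigner–Dyson matrices, the passage from the orthogonal ensemble (GOE) to the unitary one (GUE) is exactly solvable [1]. At an Anderson transition the two classes have different critical statistics, and the passage between them has been studied numerically [2].

A standard model of such a transition is the critical power-law banded matrix [3], whose hopping decays as $b/|i-j|$. For $b\ll1$, Levitov [4] described its eigenvectors by a sequence of rare two-level resonances. Mirlin and Evers [5] turned this picture into a kinetic equation for participation ratios and computed level correlations in the pure classes. These derivations are heuristic. Fyodorov, Kupiainen and Webb [6] analysed the resulting recursion rigorously, using branching random walk methods, but left open its derivation from the matrix. Recent rigorous work on power-law band matrices [7] concerns localization lengths.

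Yevtushenko and Kravtsov [8] developed a systematic expansion in the number of interacting levels. Its second coefficient is finite in GOE and GUE; the unitary value was computed in [9]. In the almost unitary ensemble, however, they found a term $\sim-b^2\eta^2\ln(N|\tau|b)$ in the form factor at time $\tau$, and concluded that the expansion fails there.

We ask what happens at $b\ln N\sim1$, where this series breaks down. In particular, *how large must the matrix be before a small imaginary part of the hopping changes its symmetry class?* We have not found this question in the literature.

We answer it in the limit $b\to0$ with $b\ln N$ fixed. The relevant variable is the phase rigidity $z=|\psi^T\psi|$ of an eigenvector, familiar from chaotic quantum dots [10]. We derive a kinetic equation for its distribution from the Gaussian matrix itself (Theorem 1). Two levels then repel as if $\eta$ were replaced by $\eta z_1z_2$ (Theorem 2). The limiting equation drives every $\eta<1$ to GUE (Theorem 3). Near GOE the crossover size is set by a fractional moment (Theorem 4), as in the frozen phase of a polymer on a tree [11].

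The main difficulty is that the proof must pass through $\sim1/b$ scales, so errors have to be controlled beyond order $b$. The short bonds across a spatial cut are not a small perturbation at this accuracy. We remove them by attaching fictitious absorbing leads, and treat the remaining bonds by a stopped Brownian interpolation (Section III and the Appendices).

## II. Basic definitions

Let $\gamma_1,\gamma_2$ be independent standard normal variables, $\gamma^2=\gamma_1^2+\gamma_2^2$, and

$$g_\zeta=\sqrt{\tfrac{1+\zeta}2}\,\gamma_1+i\sqrt{\tfrac{1-\zeta}2}\,\gamma_2,\qquad 0\le\zeta\le1 .$$

The entries $H_{i\le j}$ are independent. The diagonal ones, $\varepsilon_i$, are centred Gaussian with a fixed variance and density $\rho$. For $i<j$, $H_{ij}$ is distributed as $\sigma_{ij}g_\eta$ with $\sigma_{ij}=b/(\sqrt2|i-j|)$. Thus $\eta=1$ gives real hopping and $\eta=0$ gives GUE hopping.

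The *kinetic limit* at fixed energy $E$ and fixed $\eta$ is

$$b\to0,\qquad \sqrt2\,\rho(E)\,b\ln N\to t\in(0,\infty).\tag{1}$$

Put $z(\psi)=|\psi^T\psi|/\|\psi\|^2$. The two-level function on the scale $b/N$ is

$$R_N(\omega)=\frac1{N^2\rho(E)^2}\Big\langle\sum_{\alpha\ne\beta}\delta(E-E_\alpha)\,\delta(E+b\omega/N-E_\beta)\Big\rangle .$$

A *collision* of rigidities $z_1,z_2$ with detuning $\delta$ produces

$$z'=\frac{|\delta^2z_1+g^2z_2|}{\delta^2+|g|^2},\qquad g=g_{\eta z_1z_2}.\tag{2}$$

For probability measures on $[0,1]$ and Lipschitz $F$, set

$$Q(\mu,\nu;F)=\iint\mu(dz_1)\nu(dz_2)\int_{\mathbb R}d\delta\,\langle F(z')-F(z_1)\rangle .$$

The kinetic equation is

$$\frac d{dt}\int F\,d\mu_t=Q(\mu_t,\mu_t;F),\qquad \mu_0=\text{point mass at }1.\tag{3}$$

For $\eta=1$ we take $\mu_t=\mu_0$. For $\eta<1$ the equation is well posed, as we now check. Let $\mathcal E_h(\mu,\nu)$ be the law of $z'$ when $\delta$ is uniform on $[-1/2h,1/2h]$, and let dist be the Wasserstein distance. With $q=\gamma^2/(\delta^2+\gamma^2)$ we have $|z'-z_1|\le2q$. Also, $z'$ is Lipschitz in $z_1$ and $z_2$ with constants $1+Cq$ and $Cq$. Hence, uniformly over 1-Lipschitz $F$,

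$$\begin{gathered}\int F\,d\mathcal E_h(\mu,\nu)=\int F\,d\mu+hQ(\mu,\nu;F)+O(h^2),\\ \operatorname{dist}(\mathcal E_h(\mu,\nu),\mathcal E_h(\mu',\nu'))\le(1+Ch)\operatorname{dist}(\mu,\mu')+Ch\operatorname{dist}(\nu,\nu').\end{gathered}\tag{4}$$

Optimizing $h$ shows that $Q(\mu,\mu;F)$ is $\frac12$-Hölder in $\mu$. Limit points of the Euler scheme $\mu\mapsto\mathcal E_h(\mu,\mu)$ therefore solve (3), and every solution follows the scheme with local error $O(h^{3/2})$. By (4), the solution is unique and the scheme converges from any initial law.

Below, $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Constants may depend on $\eta$, $\rho$ and bounds on $b\ln N$ and $|E|$, but not on $b$ or the matrix size.

## III. The method

In this section $H$ is restricted to an interval of $L\le N$ sites. In Subsections A and B any deterministic set of bonds may be deleted. We write $G=(H-w)^{-1}$ with $\operatorname{Im}w\ge0$, and $w=E$ unless stated otherwise.

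### A. Averaging over the diagonal

Let $\mathbf v$ be the off-diagonal part of column $x$, let $G^{(x)}$ be the resolvent without site $x$, and put $\Sigma_x=\mathbf v^\dagger G^{(x)}\mathbf v$. Then $G_{xx}=(\varepsilon_x-w-\Sigma_x)^{-1}$. The column $Ge_x$ is parallel to $e_x-G^{(x)}\mathbf v$, so its direction $u^x$, taken as a unit vector, does not depend on $\varepsilon_x$.

Let $H^{x,E}$ be $H$ with $\varepsilon_x=E+\Sigma_x$. It has the eigenpair $(E,u^x)$. Since $\sum_\alpha|\psi_\alpha(x)|^2\delta(E-E_\alpha)=\delta(\varepsilon_x-E-\Sigma_x)$,

$$\Big\langle\sum_\alpha\delta(E-E_\alpha)\Psi(H,\psi_\alpha)\Big\rangle=\sum_x\big\langle\rho(E+\Sigma_x)\,\Psi(H^{x,E},u^x)\big\rangle .\tag{5}$$

The right side is continuous in $E$ for bounded continuous $\Psi$, and defines these densities at every energy.

We use the bound of Graf and Vaghi [12, Lemma 2]. If $G=(\varepsilon+A)^{-1}$, where $A$ is independent of $\varepsilon$ and $\operatorname{Im}A\le0$, then every principal minor of order $n$ of $\operatorname{Im}G$ has mean at most $C^n$. For an interval $I$ containing $n_I$ levels, this gives the Wegner and Minami estimates

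$$\Big\langle\sum_{E_\alpha\in I}|\psi_\alpha(i)|^2\Big\rangle\le C|I|,\qquad\langle n_I(n_I-1)\rangle\le C(L|I|)^2.$$

For diagonal $a$ with $0\le a\le-\operatorname{Im}A$, we have $0\le a^{1/2}(\operatorname{Im}G)a^{1/2}\le1$. Therefore

$$\big\langle e^{\frac12\operatorname{Tr}a\operatorname{Im}G}\big\rangle\le\big\langle\det(1+a^{1/2}(\operatorname{Im}G)a^{1/2})\big\rangle\le e^{C\operatorname{Tr}a}.\tag{6}$$

**Lemma 1.** *Let $\frac12\le s<1$ and $\operatorname{Im}w\ge0$.*

*(a) $\langle\|a^{1/2}Ga^{1/2}\|_2^s\rangle\le C_s(\operatorname{Tr}a)^s$ for diagonal $a\ge0$.*

*(b) $\langle|\operatorname{Tr}DG|^s\rangle\le C_s$ if $D$ is real and diagonal, with at most $n$ nonzero entries, each of modulus at most $1/n$.*

*(c) $\langle|\Sigma_x|^s\rangle\le C_sb^{2s}$.*

The proof is in Appendix A.

### B. Bonds near a cut

A *cut* is a point midway between two neighbouring sites.

**Proposition 1.** *For every $K$ there is $J$ with the following property. Let $H'$ be obtained by deleting the bonds that cross a given cut and have both ends within $r=b^JL$ of it. Then, for $\operatorname{Im}w\ge0$, $\|G-G'\|_2\le b^KL$ outside an event of probability $O(b^K)$.*

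The proof is in Appendix B. From now on we fix $K=40$.

### C. The remaining bonds

**Lemma 2.** *Let $G_0=(H_0-E)^{-1}$ with $H_0$ deterministic and Hermitian. Let $W$ be Hermitian with zero diagonal and independent centred Gaussian entries, $\langle|W_{ij}|^2\rangle\le a_ia_j$, where $a>0$ is diagonal. Suppose that for every matrix $X$*

$$\Big|\sum_j\langle|W_{ij}|^2\rangle X_{jj}\Big|\le a_i\tau(X),\qquad\tau(X)=\sum_\nu\pi_\nu|\operatorname{Tr}D_\nu X|,$$

*with diagonal $|D_\nu|\le a$, $\pi_\nu\ge0$ and $\sum\pi_\nu\le1$. Put $y=\|a^{1/2}G_0a^{1/2}\|_2+\tau(G_0)$ and $G=(H_0+W-E)^{-1}$. There is an event $\Omega$ with $P(\Omega^c)\le Cy^2$ such that, for any fixed $e$ and $u=G_0e$,*

$$\langle\|a^{1/2}(G-G_0)a^{1/2}\|_2;\Omega\rangle\le Cy^2,\qquad\langle\|a^{1/2}(Ge-u+G_0Wu)\|;\Omega\rangle\le Cy^2\|a^{1/2}u\|.$$

The proof is in Appendix C.

Let $M=\lfloor b^{-\epsilon}\rfloor$ and $L\ge M^2$. The exponents in the factors $M^C$ below are absolute, and we fix $\epsilon>0$ so small that these factors are at most $b^{-0.01}$.

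Divide the interval into $M$ blocks by cuts after the sites $\lfloor jL/M\rfloor$, and put $\ell=L/M$. Apply Proposition 1 at each cut. The result is $H'=H_0+W$, where $H_0$ is the direct sum of the independent blocks and $W$ contains the surviving bonds between them. Choose $x$ uniformly in a block $A$ and let $u=G_0e_x/\|G_0e_x\|$.

**Proposition 2.** *Outside an event of probability $O(b^{3/2})$, $\|G-G'\|\le bL$ and the angle between $Ge_x$ and $G'e_x$ is $O(b^2)$. Moreover,*

$$\frac{G'e_x}{\|G_0e_x\|}=u-G_0Wu+\mathcal R,\qquad\Big\langle\min\big(1,\|\mathcal R\|+\tfrac bL\|G'-G_0\|\big)\Big\rangle\le Cb^{1.1}.\tag{7}$$

*Proof.* The norm bound follows from Proposition 1. For the angle, take $w=E+i\kappa$ with $\kappa=b^5/L$. By the Wegner estimate, $\kappa\|G(E)\|\le b^3$ with probability $1-O(b^2)$. Passing from $E$ to $w$ then turns every column by $O(b^3)$, and likewise for $G'$.

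Let $S_x$ be the sine of the angle at $w$. Since $\operatorname{Im}G_{xx}=\kappa\|Ge_x\|^2$,

$$\sum_xS_x^2\operatorname{Im}G_{xx}\le\min\big(\kappa\|G-G'\|_2^2,\ \operatorname{Tr}\operatorname{Im}G\big).$$

By Proposition 1 and (6) with $a=\kappa$, the mean is $O(b^{10}L)$. Now $S_x$ is independent of $\varepsilon_x$, and the $\varepsilon_x$-average of $\operatorname{Im}G_{xx}$ is bounded below when $|\Sigma_x|\le1$. Lemma 1(c) and Markov's inequality give the claim.

To prove (7), let $d_i$ be the distance from $i$ to the nearest end of its block, with the ends placed at half-integers. Put $\Theta=\operatorname{diag}(1/(d_i+r))$. A surviving bond has length at least $c(d_i+r)$, so

$$\langle|W_{ij}|^2\rangle\le Cb^2\Theta_i\Theta_j,\qquad\sum_j\langle|W_{ij}|^2\rangle\le Cb^2\Theta_i .$$

Also $\Theta\ge1/2L$, and the trace of $\Theta$ over a block is $O(\ln(1/b))$.

Let $\Omega_0=\{|\Sigma_x|\le1\}$, with $\Sigma_x$ computed in $A$. Its complement has probability $O(b^{3/2})$. Formula (5) with $\Psi=|\psi(i)|^2$ gives

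$$\langle u^\dagger\Theta u;\Omega_0\rangle\le C\ell^{-1}\ln(1/b).\tag{8}$$

Split each half-block into the cells $\{d\le r\}$ and $\{2^nr<d\le2^{n+1}r\}$. There are $O(\ln(1/b))$ of them. Two cells in different blocks either have no surviving bonds or retain all of them. In the second case their distance is at least a constant times $d+r$ on either cell. Expanding $(i-j)^{-2}$ about the centre of the cell of $i$ thus gives a geometrically convergent sum of products. Consequently,

$$\Big|\sum_j\langle|W_{ij}|^2\rangle X_{jj}\Big|\le b^2\Theta_i\sum_\nu\pi'_\nu|\operatorname{Tr}D'_\nu X|.$$

Here each $D'_\nu$ lives on one cell, $|D'_\nu|\le\Theta$, and only cells outside the block of $i$ occur. The whole family satisfies $\sum\pi'_\nu\le M^3$ and $\sum(\pi'_\nu)^s\le M^3$.

For a block $B$ with resolvent $G_B$, put

$$X_B=1+\|\Theta^{1/2}G_B\Theta^{1/2}\|_2+\sum_{\nu\text{ in }B}\pi'_\nu|\operatorname{Tr}D'_\nu G_B| .$$

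These variables are independent, and $\langle X_B^s\rangle\le C_sM^C$ by Lemma 1. Let $X_1\ge X_2$ be the two largest and $\vartheta=\sqrt{X_1/X_2}$. Put $\vartheta_B=1/\vartheta$ on the block attaining $X_1$ and $\vartheta_B=\vartheta$ on the others. Then $\vartheta_B\vartheta_{B'}\ge1$ for $B\ne B'$.

Conditionally on $H_0$, Lemma 2 applies with

$$a=M^2b\vartheta_B\Theta,\qquad D_\nu=M^2b\vartheta_BD'_\nu,\qquad\pi_\nu=\pi'_\nu/M^4 .$$

We have $y\le M^Cb\sqrt{X_1X_2}$ and $a\ge b/(\vartheta L)$. Put $p^2=Lu^\dagger\Theta u\ge\frac12$. Removing the weights $a$ costs a factor $M^C\sqrt{\vartheta\vartheta_A}\,p$ for $\mathcal R$, and a factor $\vartheta$ for $\frac bL(G'-G_0)$.

If $A$ attains $X_1$, the first factor has $\vartheta\vartheta_A=1$. In all cases the $W$-average in (7) is therefore at most the minimum of $1$ and

$$M^Cb^2\Big(p\sum_{B\ne A}\sum_{B'\ne B}X_B^{3/2}X_{B'}+\sum_{B\ne B'}X_B^{3/2}X_{B'}\Big).$$

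On $\Omega_0$, the bracket has a moment of order $0.6$ bounded by $M^C$. This follows from independence, (8) and Hölder's inequality

$$\langle(pX_A)^{0.6}\rangle\le\langle p^2\rangle^{0.3}\langle X_A^{6/7}\rangle^{0.7}.$$

The mean in (7) is thus at most $M^Cb^{1.2}+O(b^{3/2})$. ∎

## IV. The flow of the phase rigidity

**Theorem 1.** *Let $0\le\eta\le1$. In the limit (1), for continuous $F$,*

$$\frac1N\Big\langle\sum_\alpha\delta(E-E_\alpha)F(z(\psi_\alpha))\Big\rangle\longrightarrow\rho(E)\int F\,d\mu_t .$$

*Proof.* Let $\nu_{L,E}$ be the law of $z(u^x)$ for uniform $x$ in a matrix of size $L$. By (5) and Lemma 1(c), it suffices to show that $\nu_{N,E}\to\mu_t$. This is trivial for $\eta=1$. For $\eta<1$, fix $E_0$ and put

$$e(L)=\sup_{|E|\le E_0+1/L}\operatorname{dist}\big(\nu_{L,E},\ \mu_{\sqrt2\rho(E)b\ln L}\big).$$

For $L<M^2$, the Wegner estimate gives $\|G^{(x)}\mathbf v\|\to0$ in probability, so $e(L)=o(1)$. For $L\ge M^2$ and $h=b\ln M$ we show, uniformly in $L\le N$, that

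$$e(L)\le(1+Ch)\max_Be(|B|)+o(h).\tag{9}$$

There are $O(1/h)$ steps, so this proves the theorem. Let $F$ be 1-Lipschitz. Means involving $\Theta$ are restricted to $\Omega_0$ throughout.

*Reduction to one partner.* For eigenpairs $(E+\delta_\beta,\varphi_\beta)$ of the blocks other than $A$, put

$$V_\beta=\varphi_\beta^\dagger Wu,\qquad f_\beta=\varphi_\beta V_\beta/\delta_\beta,\qquad\text{so that}\quad G_0Wu=\sum_\beta f_\beta .$$

Consider any collection of these blocks, with $n$ sites in total. The Wegner estimate gives, conditionally on $u$ and for every $\Delta'>0$,

$$\Big\langle\sum_{|\delta_\beta|>\Delta'}\|f_\beta\|^2\Big\rangle\le\frac{Cb^2u^\dagger\Theta u}{\Delta'},\qquad\Big\langle\sum_\beta\min(1,\|f_\beta\|^2)\Big\rangle\le Cb\sqrt{n\,u^\dagger\Theta u}.\tag{10}$$

The second bound follows from the first by adding $Cn\Delta'$ and optimizing.

Take $\Delta=b^{0.8}/L$ and let $f'$ be the sum of the $f_\beta$ with $|\delta_\beta|>\Delta$. By (8) and (10), $\langle\|f'\|^2\rangle\le M^Cb^{1.2}$. By the Minami estimate, configurations with two or more levels in the window $|\delta|\le\Delta$ contribute $O(b^{1.6})$.

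For $f$ supported outside $A$, we have $z(u-f)=|u^Tu+f^Tf|/(1+\|f\|^2)$. Hence

$$|z(u-f_\beta-f')-z(u-f_\beta)|\le C\|f'\|\big(\|f'\|+\min(1,\|f_\beta\|)\big).$$

Proposition 2, (10) and the Cauchy–Schwarz inequality yield

$$\langle F(z(Ge_x))-F(z(u))\rangle=\Big\langle\sum_{|\delta_\beta|\le\Delta}\big[F(z(u-f_\beta))-F(z(u))\big]\Big\rangle+O(b^{1.05}).\tag{11}$$

*The collision integral.* By (8) and (10), the blocks adjacent to $A$ contribute $O(b\sqrt{\ln(1/b)})=o(h)$.

For a block $B$ at distance $k\ge2$, counted in blocks, $\sigma_{ij}=\sigma_k(1+O(1/k))$ with $\sigma_k=b/(\sqrt2k\ell)$. Let $\tilde V_\beta$ be obtained from $V_\beta$ by replacing $\sigma_{ij}$ with $\sigma_k$. This changes a term of (11) by at most

$$C\min\big(1,|V_\beta-\tilde V_\beta|(|V_\beta|+|\tilde V_\beta|)/\delta_\beta^2\big),$$

whose $W$-average is at most $C\min(1,\sigma_k^2/k\delta_\beta^2)$. The total error is $\sum_kO(\ell\sigma_kk^{-1/2})=O(b)$.

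Choose phases so that $u^Tu=z_1\ge0$ and $\varphi_\beta^T\varphi_\beta=z_2\ge0$. Given $H_0$, the variable $\tilde V_\beta/\sigma_k$ is centred Gaussian, with mean squared modulus $1$ and mean square $\eta z_1z_2$. It therefore has the law of $g_{\eta z_1z_2}$. The new rigidity is exactly (2), with $\delta=\delta_\beta/\sigma_k$.

Apply (5) in $B$. By Lemma 1(c), its weight can be replaced with $\rho(E)$, because the averaged integrand is bounded by $C\min(1,\delta^{-2})$. The range $|\delta|\le\Delta/\sigma_k$ expands to $\mathbb R$. The partner has law $\nu_{|B|,E+\delta_\beta}$, which is within $e(|B|)+o(1)$ of $\mu':=\mu_{\sqrt2\rho(E)b\ln\ell}$. By the Lipschitz bound in $z_2$, block $B$ contributes

$$\frac{\rho(E)b}{\sqrt2\,k}\Big[Q(\nu_{|A|,E},\mu';F)+O(e(|B|))+o(1)\Big].$$

Let $h_A=O(h)$ be the sum of these prefactors over $B$. Then

$$\langle F(z(Ge_x))\rangle=\int F\,d\mathcal E_{h_A}(\nu_{|A|,E},\mu')+O\big(h\max_Be(|B|)\big)+o(h).$$

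By (4), replacing $\nu_{|A|,E}$ with $\mu'$ costs $(1+Ch)e(|A|)+o(h)$. The average of $h_A$ over $A$ is $\sqrt2\rho(E)b(\ln M+O(1))$. Up to $o(h)$, we obtain the step of (3) from size $\ell$ to size $L$, which proves (9). ∎

## V. The level correlations

Define $\mathsf r(\kappa)=\sqrt{1-\kappa^2}-\kappa^2\operatorname{arcosh}(1/\kappa)$ for $\kappa<1$, and $\mathsf r(\kappa)=0$ otherwise.

**Theorem 2.** *Let $0\le\eta\le1$. In the limit (1), $R_N$ converges, against continuous test functions of compact support, to*

$$R_t(\omega)=\big\langle\mathsf r\big(\sqrt2\,|g_{\eta z_1z_2}|/|\omega|\big)\big\rangle ,$$

*where $z_1,z_2$ are independent with law $\mu_t$. The area of the correlation hole is*

$$\int(1-R_t)\,d\omega=2\sqrt2\,\pi\,\mathcal A(t),\qquad\mathcal A(t)=\langle|g_{\eta z_1z_2}|\rangle .$$

*Proof.* Let $\phi$ be supported in $[-\omega_0,\omega_0]$. By (5),

$$\int\phi R_N\,d\omega=\frac{\langle\rho(E+\Sigma_x)\,\Phi\rangle}{b\rho(E)^2},\qquad\Phi=\sum\phi(N\omega'/b),$$

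where $x$ is uniform and $E+\omega'$ runs over the other levels of $H^{x,E}$.

An eigenvector $\varphi$ of such a level is orthogonal to $u^x$ and satisfies $\varphi=\omega'G\varphi+\text{const}\cdot Ge_x$. Thus the numbers $1/\omega'$ are the eigenvalues of the compression of $G$ to $(u^x)^\perp$. By interlacing, $|\Phi|\le\|\phi\|_\infty n_I$, where $n_I$ counts the levels of $H$ within $\omega_0b/N$ of $E$. Since $\langle n_I(n_I-1)\rangle=O(b^2)$, every event of probability $o(b)$ may be discarded. The weight may also be replaced by $\rho(E)$.

Use the blocks of Section III with $L=N$. Outside an event of probability $o(b)$, all of the following hold:

- $\|\mathcal R\|+\|f'\|+\frac bN\|G-G_0\|=O(b^{0.02})$, and the angle bound of Proposition 2 holds;
- $H_0$ has at most one level within $\Delta$ of $E$, and none within $b^{1.01}/N$;
- neither $A$ nor its neighbours has a level within $2\omega_0b/N$ of $E$.

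If $H_0$ has no level within $2\omega_0b/N$ of $E$, then $\Phi=0$. Otherwise, an event of probability $O(b)$, we have

$$\frac bNG=\frac b{N\delta_\beta}\varphi_\beta\varphi_\beta^\dagger+o(1),$$

and $u^x$ is within angle $O(b^{0.02})$ of $u-f_\beta$. The compression of $\frac bNG$ then has one eigenvalue $\frac bN\,\delta_\beta/(\delta_\beta^2+|V_\beta|^2)+o(1)$, and all others are $o(1)$. Hence

$$\Phi=\phi\big(\tfrac Nb(\delta_\beta+|V_\beta|^2/\delta_\beta)\big)+o(1).$$

Average as in Section IV. The relative distance $\xi=k/M$ has limiting density $2(1-\xi)$. The rigidities are independent, with limiting law $\mu_t$. Therefore

$$\int\phi R_N\,d\omega\to\int_0^12(1-\xi)\,d\xi\,\Big\langle\int d\delta\;\phi\Big(\delta+\frac{|g|^2}{2\xi^2\delta}\Big)\Big\rangle .$$

Changing variables from $\delta$ to $\omega$ gives the density $\xi/\sqrt{\xi^2-\kappa^2}$ for $\xi>\kappa=\sqrt2|g|/|\omega|$. Its $\xi$-average is $2\int_\kappa^1\sqrt{\xi^2-\kappa^2}\,d\xi=\mathsf r(\kappa)$. The area follows from

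$$\int_0^\infty\Big(\xi-\sqrt{(\xi^2-\kappa^2)_+}\Big)\frac{d\kappa}{\kappa^2}=\frac\pi2 .\qquad∎$$

We measure the hole in units of the mean level spacing and define the compressibility of the limiting function by

$$\chi=1-2\sqrt2\,\pi\,\rho(E)\,b\,\mathcal A(t).\tag{12}$$

To evaluate it, note that

$$\langle|g_\zeta|\rangle=\frac1{2\sqrt\pi}\int_0^\pi\sqrt{1+\zeta\cos\alpha}\,d\alpha=\frac{\sqrt\pi}2\Big(1-\frac{\zeta^2}{16}+O(\zeta^4)\Big).\tag{13}$$

As a check, set $t=0$, take the diagonal variances of [8], and average (12) over $E$ with weight $\rho$. The coefficient of $b$ is $-2$ for GOE, $-\pi$ for GUE, and $-\pi+\pi\eta^2/16$ for small $\eta$, as found in [8].

## VI. The approach to the unitary ensemble

Put $m(t)=\int z^2d\mu_t$.

**Theorem 3.** *For $0<\eta<1$, $m$ decreases, and $m(t)\sim C_\eta e^{-\pi^{3/2}t/2}$ as $t\to\infty$, with $C_\eta>0$. Also $\sqrt\pi/2-\mathcal A(t)\asymp\eta^2m(t)^2$. For small $\eta$, uniformly in $t$,*

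$$\frac{\sqrt\pi}2-\mathcal A(t)=\frac{\sqrt\pi}{32}\,\eta^2e^{-\pi^{3/2}t}\,(1+O(\eta)).$$

*Proof.* Write $g=|g|e^{i\phi}$ and $\delta=|g|\cot\theta$. Then

$$z'=|z_1\cos^2\theta+z_2e^{2i\phi}\sin^2\theta|,\qquad d\delta=|g|\,d\theta/\sin^2\theta .$$

Integrating over $0<\theta<\pi$ and symmetrizing in $z_1,z_2$ gives

$$\dot m=-\frac\pi2\big\langle|g|\,|z_1-e^{2i\phi}z_2|^2\big\rangle .\tag{14}$$

The squared modulus is at least $z_1^2\sin^22\phi$. Hence $\dot m\le-cm$, with $c>0$ uniform for $\eta$ bounded away from $1$.

Using (13) and $\langle|g_\zeta|\cos2\phi\rangle=O(\zeta)$ in (14), we obtain

$$\dot m=-\tfrac12\pi^{3/2}m+O(\eta m^2).$$

Integration gives the asymptotics of $m$, including $m=e^{-\pi^{3/2}t/2}(1+O(\eta))$. The claims about $\mathcal A$ follow from (13). ∎

Let $\chi_U=1-\sqrt2\,\pi^{3/2}\rho(E)b$ be the unitary value of (12). In terms of $N$, the last formula of Theorem 3 reads

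$$\chi-\chi_U=\frac{\eta^2}{16}(1-\chi_U)\,N^{-(1-\chi_U)}\,(1+O(\eta)).\tag{15}$$

Expanding this power produces a term $\propto-b^2\eta^2\ln N$. It has the form and sign of the divergence found in [8].

## VII. The almost orthogonal ensemble

For $\frac12<p<1$ define

$$\Lambda(p)=\int_{\mathbb R}d\delta\,\Big\langle\Big(1+\frac{\gamma_1^2}{\delta^2}\Big)^{1-2p}\Big(1+\frac{\gamma^2}{\delta^2}\Big)^p-1\Big\rangle,\qquad v_*=\min_{1/2<p<1}\frac{\Lambda(p)}p .$$

Numerically, $v_*\approx13.2$, attained at $p\approx0.79$.

**Theorem 4.** *For each $0<\epsilon<\frac12$, the time in which $m$ falls from $1-\epsilon$ to $\epsilon$ is bounded uniformly in $\eta<1$. The time $t_*$ at which $m=\frac12$ satisfies*

$$\lim_{\eta\to1}\frac{t_*}{\ln[1/(1-\eta)]}=\frac1{v_*}.$$

*Proof. Width.* The right side of (14) is continuous in $(\mu,\eta)$ on a compact set. It vanishes only if $z\equiv0$, or if $z\equiv1$ and $\eta=1$. It is therefore bounded away from zero when $\epsilon\le m\le1-\epsilon$.

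*Linearization.* Put $Y=1-z^2$, $Y_0=1-\eta^2$ and $S=Y_0+Y_1+Y_2$. Equation (2) becomes

$$Y'=Y_1\cos^2\theta+Y_2\sin^2\theta+\cos^2\theta\sin^2\theta\,\big[(z_1-z_2)^2+4z_1z_2\sin^2\phi\big].\tag{16}$$

As $S\to0$, $Y'=A_0Y_0+A_1Y_1+A_2Y_2+o(S)$, where

$$A_0=\frac{\delta^2\gamma_2^2}{(\delta^2+\gamma_1^2)^2},\qquad A_1=\frac{\delta^2}{\delta^2+\gamma_1^2}+A_0,\qquad A_2=\frac{\gamma_1^2}{\delta^2+\gamma_1^2}+A_0 .$$

The substitution $\delta\to\gamma_1^2/\delta$ exchanges $A_1$ and $A_2$. It shows that

$$\int d\delta\,\langle A_1^p+A_2^p-1\rangle=\Lambda(p)>0\qquad\text{for }\tfrac12<p<1 .$$

For all other $p>0$ this integral is $+\infty$.

*The crossover is not earlier.* Fix $\frac12<p<1$. Let $Y''$ be $Y'$ with $z_1,z_2$ exchanged, and put

$$\mathcal Q(Y_0,Y_1,Y_2)=\int d\delta\,\langle Y'^p+Y''^p-Y_1^p-Y_2^p\rangle .$$

In the variable $\theta$, (16) bounds the integrand by

$$CS^p(\sin\theta)^{2p-2}\big(\gamma+|\gamma_1|^{1-2p}|\gamma_2|^{2p}\big),$$

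which is integrable. Thus $\mathcal Q$ is continuous, and near the origin

$$\mathcal Q\le\Lambda(p)(Y_1^p+Y_2^p)+CY_0^p+o(S^p).$$

We also need a bound for a strongly complex state among real ones. When $Y_0=Y_2=0$, direct calculation gives

$$Y'=Y_1\,(1+\gamma^2/\delta^2)\,(1+|g|^2/\delta^2)^{-2}.$$

The substitution $\delta\to|g|^2/\delta$ turns $Y''$ into $Y'$. Hence

$$\mathcal Q(0,Y_1,0)=Y_1^p\int d\delta\,\big\langle(1+|g|^2/\delta^2)^{1-2p}(1+\gamma^2/\delta^2)^p-1\big\rangle\le\Lambda(p)Y_1^p .$$

The inequality holds because $|g|^2$ is a convex combination of $\gamma_1^2$ and $\gamma_2^2$, and $x^{1-2p}$ is convex.

These two bounds, symmetry and compactness give, for each $\epsilon>0$ and throughout $[0,1]^3$,

$$\mathcal Q\le(\Lambda(p)+\epsilon)(Y_1^p+Y_2^p)+C_\epsilon(Y_0^p+Y_1^pY_2^p).$$

Equation (3) extends to $F=Y^p$ by dominated convergence. So $n(t)=\int Y^pd\mu_t$ satisfies

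$$\dot n\le(\Lambda(p)+\epsilon)n+C_\epsilon(Y_0^p+n^2),\qquad n(0)=0 .$$

It follows that $n\to0$ as $\eta\to1$ for $t\le p\ln(1/Y_0)/(\Lambda(p)+3\epsilon)$. Optimizing $p$ gives the lower bound on $t_*$.

*The crossover is not later.* Let $\mathcal K=\{K^{-1}\le|\delta|,|\gamma_1|,|\gamma_2|\le K\}$ and $\underline A=\delta^2/(\delta^2+\gamma^2)$. Define weights

$$(B_1,B_2)=\begin{cases}\big(\max(\underline A,(1-K^{-1})A_1),\ (1-K^{-1})A_2\big)&\text{on }\mathcal K,\\(\underline A,0)&\text{off }\mathcal K.\end{cases}$$

By (16), $Y'\ge\underline AY_1$ always. There is also $y_*>0$ such that, on $\mathcal K$ and for $Y_0,Y_1,Y_2\le y_*$,

$$Y'\ge\max(B_1Y_1,B_2Y_2,cY_0).\tag{17}$$

The functions $\Lambda_K(p)=\int d\delta\,\langle B_1^p+B_2^p-1\rangle$ are finite for all $p>0$ and increase to the integral above. For large $K$, $\Lambda_K(p)/p$ diverges at both $0$ and $\infty$. By compactness, $v_K=\min_p\Lambda_K(p)/p\to v_*$. Given $0<v'<v_*$, fix $K$ with $v_K>v'$.

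Run the Euler scheme for a time $t_0$. It is a binary tree of collisions with independent inputs. Starting from the output, keep the first input of every collision, and keep the second only for collisions in $\mathcal K$. Give each leaf the product of the weights on its path.

As $h\to0$, this becomes a branching random walk with finite branching rate and $\langle\sum\text{weight}^p\rangle=e^{t_0\Lambda_K(p)}$. By the Hammersley–Kingman–Biggins theorem [13], the logarithm of its largest weight, divided by $t_0$, tends to $v_K$. Apply this to the two subtrees at the first branching. For a large fixed $t_0$, with probability above $0.9$, two leaves have weight exceeding $e^{v't_0}$.

Suppose that $1-m(t)\le\epsilon$ for $t\le T$. In a period $t_0$, the expected number of kept collisions in $\mathcal K$ is bounded. Whether a collision is kept and lies in $\mathcal K$ is independent of its inputs. For small fixed $\epsilon$, the probability that any such input exceeds $y_*$ is therefore below $0.1$.

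For $t+t_0\le T$, (17) now shows that $\mu_t(Y\ge y)\ge\frac12$ implies

$$\mu_{t+t_0}(Y\ge ye^{v't_0})\ge0.9\cdot\tfrac34-0.1>\tfrac12 .$$

The term $cY_0$ in (17) similarly gives $\mu_{t_0}(Y\ge c'Y_0)\ge\frac12$. Since $Y\le1$, iteration forces $T\le\ln(1/Y_0)/v'+O(1)$. The width bound completes the proof. ∎

## VIII. Conclusions

In the limit (1), the crossover ensemble of [8] is governed by a closed equation for the phase rigidity. The parameter that enters the level repulsion is $\eta z_1z_2$, and it flows to zero for every $\eta<1$. Near GUE this flow gives the power law (15).

Near GOE, Theorem 4 locates the crossover at the size $N_*$ given by

$$\ln\frac1{1-\eta}\simeq\sqrt2\,v_*\,\rho(E)\,b\ln N_* .$$

For unit diagonal variance and $E=0$, the coefficient of $\ln N_*$ is about $7.4\,b$. Linearizing the mean of $1-z^2$ cannot produce this exponent, because $\Lambda(p)$ diverges as $p\to1$.

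The order of limits restricts these statements. The limits $t\to\infty$ and $\eta\to0,1$ are taken after (1), and (12) is the compressibility of the limiting correlation function. We have not treated $N\to\infty$ at fixed $b$. Nor have we identified the Taylor coefficients of (15) with the diagrams of [8] term by term.

## Appendix A: Absorbing leads

The following device is a form of spectral averaging. Write $\varepsilon=\varepsilon'+\varepsilon''$, with two independent Gaussian vectors of equal variance. A *lead* is a diagonal matrix $\Gamma_k\ge0$ with $\operatorname{Tr}\Gamma_k^2=1$. For leads with disjoint supports, $\varepsilon''$ equals $-\sum\lambda_k\Gamma_k$ plus a remainder. The Gaussian variables $\lambda_k$ are independent of each other and of everything else.

We *open* a lead by replacing $\lambda_k$ with $i$, and *close* it by restoring $\lambda_k$. The bounds of [12] remain available through $\varepsilon'$. If $\Gamma$ is the sum of the open leads, the Ward identity gives

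$$\operatorname{Im}G=G^\dagger(\Gamma+\operatorname{Im}w)G=G(\Gamma+\operatorname{Im}w)G^\dagger,\qquad\|\Gamma^{1/2}G\Gamma^{1/2}\|\le1 .$$

Let $\tilde G$ and $G$ denote the resolvents before and after closing lead $k$. Then

$$G-\tilde G=(\lambda_k-i)\tilde G\Gamma_k\tilde G+(\lambda_k-i)^2\tilde G\Gamma_kG\Gamma_k\tilde G .$$

On the support of the lead, $\Gamma_k^{1/2}G\Gamma_k^{1/2}=(\mathcal M-\lambda_k)^{-1}$, where $\mathcal M$ is independent of $\lambda_k$ and $\operatorname{Im}\mathcal M\le0$. For such $\mathcal M$, Ref. [14, Eq. (1.14)] states that

$$\big|\{\lambda\in\mathbb R:\|X(\mathcal M-\lambda)^{-1}Y\|_2>u\}\big|\le C\|X\|_2\|Y\|_2/u .$$

Consequently, for $X,Y$ independent of $\lambda_k$,

$$\|X(G-\tilde G)Y\|_2\le\xi\,\|X\tilde G\Gamma_k^{1/2}\|_2\,\|\Gamma_k^{1/2}\tilde GY\|_2,\qquad\langle\xi^{1/2}\rangle_{\lambda_k}\le C.\tag{A1}$$

*Proof of Lemma 1.* By subharmonicity in $w$, it suffices to treat real $w$, with constants uniform on $\mathbb R$.

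(a) We may assume $a>0$. Singular values above $u$ correspond to eigenvalues of $a^{-1/2}(H-E)a^{-1/2}$ in $[-1/u,1/u]$. Its diagonal entries have densities bounded by $Ca_i$. By the Wegner estimate, the mean number of these singular values is at most $C\operatorname{Tr}a/u$. Markov's inequality for the sum of squares of the remaining ones gives $P(\|a^{1/2}Ga^{1/2}\|_2>u)\le C\operatorname{Tr}a/u$.

(b) We may assume $D\ge0$. Take the lead $\Gamma=n^{-1/2}$ on $n$ sites containing the support of $D$. The function $f(\lambda)=\operatorname{Tr}DG$ has nonnegative imaginary part in the upper half-plane. Hence

$$\int\frac{|f(\lambda)|^s\,d\lambda}{\pi(1+\lambda^2)}\le\frac{|f(i)|^s}{\cos(\pi s/2)} .$$

The Gaussian density is bounded by a multiple of the Cauchy density, so it suffices to bound $\langle|f(i)|^2\rangle$.

Condition on everything except the $n$ variables $\varepsilon'_j$ in the lead. The mean of $f(i)$ is bounded, because the Stieltjes transform of a Gaussian is bounded. Changing one variable changes $\Gamma^{1/2}\tilde G\Gamma^{1/2}$ by a matrix of rank one and norm at most $2$. It thus changes $f(i)$ by at most $2n^{-1/2}$, and the Efron–Stein inequality bounds the variance.

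(c) Put $a_j=\langle|\mathbf v_j|^2\rangle$. Given $G^{(x)}$, the variable $\Sigma_x$ has mean $\operatorname{Tr}aG^{(x)}$ and variance at most $C\|a^{1/2}G^{(x)}a^{1/2}\|_2^2$. Apply (a) to the variance. Apply (b) to the mean on each shell $|j-x|\sim2^k$, which contributes $C(b^22^{-k})^s$. ∎

## Appendix B: Proof of Proposition 1

Put the cut at the origin and $J=mq$, where the integers $m,q$ will be chosen below. We may assume $r\ge\frac12$. Define the radii $r_k=b^{J-k}L$ and the zones

$$Z_0=\{|i|\le r_0\},\qquad Z_k=\{r_{k-1}<|i|\le r_k\},\quad1\le k\le J .$$

Lead $0$ occupies $Z_0$. Each of the leads $1,\dots,m$ occupies $q$ consecutive zones.

In this appendix $d_i$ is $1$ plus the distance from $i$ to the nearest of the points $0,\pm r_k$. On each lead take

$$\Gamma_i\propto(b/d_i)^{1/2}+1/d_i .$$

Since $b\ln N\le C$, the normalizing factors are bounded below. "Typically" will mean outside an event of probability $O(b^K)$.

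**All leads open.** Let $U$ contain the bonds between different zones, and let $G_k$ be the resolvent of the isolated zone $k$ with its absorption. Put $\hat U=\Gamma^{-1/2}U\Gamma^{-1/2}$ and $\hat G_k=\Gamma^{1/2}G_k\Gamma^{1/2}$. We claim that typically, for $n=l-k>0$,

$$\|\hat U_{kl}\|\le b^{n/5},\qquad\|\hat G_k\hat U_{kl}\hat G_l\|_2\le b^{n/5},\tag{B1}$$

and likewise with $k,l$ exchanged.

The entries of $\hat U_{kl}$ have variances $s_{ij}\le Cb\sqrt{d_id_j}/(i-j)^2$, and $d_i,d_j\le C|i-j|$. For $n=1$, the row and column sums of $s_{ij}$ are $O(b)$, and $\sum s_{ij}^2\le Cb^2\ln N$. For $n\ge2$, the ratio $r_k/r_{l-1}=b^{n-1}$ gives row and column sums $O(b^{(n+1)/2})$ and $\sum s_{ij}^2=O(b^{n+1})$.

Latała's inequality [15] bounds the mean norm of a Gaussian matrix with independent centred entries by a constant times the square root of the largest row or column sum, plus a constant times $(\sum s_{ij}^2)^{1/4}$. This is $O(b^{n/4})$. Gaussian concentration proves the first bound in (B1). The same calculation shows that the bonds to be deleted, $U_0$, typically satisfy

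$$\|\Gamma^{-1/2}U_0\Gamma^{-1/2}\|\le1.\tag{B2}$$

For the second bound, the Ward identity shows that the mean square over $U$ is at most

$$\sum_{i\in Z_k,\,j\in Z_l}\sigma_{ij}^2\operatorname{Im}(G_k)_{ii}\operatorname{Im}(G_l)_{jj}.$$

Group the pairs dyadically by $|i-j|\sim\lambda$. Both sites lie within $O(\lambda)$ of one of the points $\pm r_k$, and there $\Gamma\ge c/\lambda$. By (6), the sums of $\operatorname{Im}(G_k)_{ii}$ and $\operatorname{Im}(G_l)_{jj}$ over these sites are $O(\min(\lambda,r_k))$ and $O(\lambda)$ in every moment.

Summing over $\lambda$ gives $O(b^2\ln N)$ for $n=1$, and $O(b^2r_k/r_{l-1})$ for $n\ge2$. Both are $O(b^n)$. Markov's inequality with a high moment proves (B1).

Let $\hat G_\oplus=\bigoplus\hat G_k$, which has norm at most $1$. The Neumann series

$$\Gamma^{1/2}G\Gamma^{1/2}=\hat G_\oplus-\hat G_\oplus\hat U\hat G_\oplus\sum_{n\ge0}(-\hat U\hat G_\oplus)^n$$

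and (B1) bound the block between distinct zones $k,l$ by $Cb^{|k-l|/5}$ in Hilbert–Schmidt norm. For distinct leads, write $T_{kl}=\|\Gamma_k^{1/2}G\Gamma_l^{1/2}\|_2$. Typically $T_{kl}\le b^{1/6}$ for neighbouring leads, and $T_{kl}\le b^{q/6}$ for the others.

**Closing the leads.** Close the leads $1,\dots,m-1$ in this order. By (A1), closing lead $k$ changes each remaining amplitude $T_{ln}$ by at most $\xi_kT_{lk}T_{kn}$. We may take a common $\xi_k\ge1$ for all pairs, with a bounded conditional moment of order $\frac12$. Typically $\prod\xi_k\le b^{-2K}$.

Just before this step, the open leads are ordered as $0,k,k+1,\dots,m$. Unless $\{l,n\}=\{0,k+1\}$, one factor in $T_{lk}T_{kn}$ joins non-neighbours. Induction on $k$ therefore gives an exponent $C_1=C_1(m,K)$, independent of $q$, with the following properties:

- all amplitudes remain below $b^{-C_1}$;
- amplitudes between non-neighbours remain below $b^{q/6-C_1}$;
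- the amplitudes $T_{l,l+1}$ with $l\ge k$ have changed by at most $b^{q/6-C_1}$.

The only other contribution runs along the chain $0,1,\dots,m$. After enlarging $C_1$, we obtain

$$T_{0m}\le Cb^{m/6-2K}+b^{q/6-C_1}.$$

Now close lead $m$, and let $P$ project on its support. Before closing it, $\langle\|\Gamma_m^{1/2}G\|_2^2\rangle\le CL$ by the Ward identity, and $\Gamma_m\ge c/L$ on its support. Let $\tilde G$ be the resolvent with only lead $0$ open. By (A1), typically

$$\|\Gamma_0^{1/2}\tilde GP\|_2\le b^{-3K}T_{0m}\sqrt L .$$

The remaining $O(b^qL)$ sites satisfy $\langle\|\Gamma_0^{1/2}\tilde G(1-P)\|_2^2\rangle\le Cb^qL$. Choosing first $m$ and then $q$ large, we find typically

$$\|\tilde G\Gamma_0^{1/2}\|_2=\|\Gamma_0^{1/2}\tilde G\|_2\le b^{2K}\sqrt L .$$

The same bound holds for $\tilde G'$.

Since $\tilde G-\tilde G'=-\tilde GU_0\tilde G'$, (B2) gives $\|\tilde G-\tilde G'\|_2\le b^{4K}L$. By (A1), closing lead $0$ typically changes each of the two resolvents by at most $b^{2K}L$. The proposition follows. ∎

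## Appendix C: Proof of Lemma 2

We may assume $y<1$, since otherwise $\Omega$ can be empty. Let $W_t$, $0\le t\le1$, be a Brownian motion with $W_1=W$. Itô's formula gives

$$dG=-G\,dW\,G+G\,\mathcal S[G]\,G\,dt ,$$

where

$$\mathcal S[G]_{ii}=\sum_j\langle|W_{ij}|^2\rangle G_{jj},\qquad\mathcal S[G]_{ij}=\langle W_{ij}^2\rangle G_{ji}\quad(i\ne j).$$

Write $\hat G=a^{1/2}Ga^{1/2}$ and $y_t=\|\hat G_t\|_2+\tau(G_t)$. The hypotheses imply $\|a^{-1/2}\mathcal S[G_t]a^{-1/2}\|\le y_t$. They also imply, for fixed $X,Y$,

$$\langle\|XWY\|_2^2\rangle\le2\|Xa^{1/2}\|_2^2\|a^{1/2}Y\|_2^2,\qquad\langle|\operatorname{Tr}XW|^2\rangle\le2\|a^{1/2}Xa^{1/2}\|_2^2 .$$

Stop the process when $y_t$ reaches $2y$, and let $\Omega$ be the event that this does not happen by time $1$. Before stopping, the resolvent stays finite. Both $\hat G$ and every $\operatorname{Tr}D_\nu G$ have quadratic variation rate $O(y^4)$ and drift $O(y^3)$. Their stopped increments are therefore $O(y^2)$ in $L^2$. Minkowski's and Chebyshev's inequalities give $P(\Omega^c)\le Cy^2$, and the first estimate follows.

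Put $\hat\psi_t=a^{1/2}G_te$ and $\hat W=a^{-1/2}Wa^{-1/2}$. Before stopping, $\hat\psi$ has quadratic variation rate $O(y^2\|\hat\psi\|^2)$ and drift $O(y^2\|\hat\psi\|)$. Gronwall's inequality gives $\hat\psi_t-\hat\psi_0=O(y\|\hat\psi_0\|)$ in $L^2$.

On $\Omega$, the weighted remainder in the lemma equals the integrated drift minus

$$\int\hat G_t\,d\hat W\,(\hat\psi_t-\hat\psi_0)+\int(\hat G_t-\hat G_0)\,d\hat W\,\hat\psi_0 .$$

All three stopped terms are $O(y^2\|\hat\psi_0\|)$ in $L^2$. ∎
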